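# Replication versus Power-of-$r$ Scheduling: Latency Guarantees for Log-Convex Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher that samples $r$ out of $n$ first-come first-serve servers can replicate a job on all of them, or send it to just one. Joshi, Soljanin and Wornell conjectured that replication gives lower latency than joining the shortest sampled queue whenever the service time $X$ has a log-convex tail. We study this question for Poisson arrivals, i.i.d. log-convex task times with finite mean, $2\le r\le n$, and any load $\rho<1$. We show that the expected latency with replication is at most $\mathbb E[X]/(r(1-\rho))$, even if $X$ has infinite variance. It also exceeds the latency of any power-of-$r$ policy, including least-work-left, by at most $\mathbb E[X]/r$. Finally, for each log-convex distribution we prove the conjectured inequality itself, at all loads $\rho<1$, for all but finitely many pairs $(n,r)$. There are no exceptional pairs if $X$ is exponential or sufficiently variable.

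## I. Introduction

### A. Motivation

Load balancing and replication are two ways of using a random sample of servers. Load balancing selects a good queue and runs the job once. Replication places a copy in every sampled queue and cancels the others when one finishes. Replication shortens the job's own service, but it can occupy several servers at once and so delay later jobs.

Joshi, Soljanin and Wornell [1] identified log-convexity of the service time tail as a condition under which replicas do not increase the computing cost. For uniform sampling with $1<r<n$, they drew conclusions about latency only in the low and high traffic regimes. They also conjectured [1, footnote in Section V] that for log-convex service, replication on $r$ random servers has lower latency than power-of-$r$ scheduling [2].

At intermediate loads, the copies of a job start at different times, and the work the job brings depends on the state it finds. Comparing the two systems job by job does not help: with $n=r=2$, the second job can only have to wait in the system that replicates.

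### B. Previous Work

***Exponential Service Time:*** Gardner et al. [3] found the exact mean latency of replication on $r$ random servers. Hellemans and Van Houdt [4] gave many-server formulas for least-work-left and set them beside those for replication and shortest queue. These formulas confirm the conjecture for exponential service as $n\to\infty$. The asymptotic independence needed for replication was proved by Shneer and Stolyar [5].

***General Service Time:*** Replicating on all $n$ servers is optimal for new-worse-than-used distributions [6], [7], which addresses the case $r=n$. For $r<n$ there are results on stability [8], [9], many-server limits [9] and tail indices [10]. Raaijmakers [11] notes that almost nothing is known about the expected latency for general distributions. We know of no earlier latency comparison with power-of-$r$ scheduling for general log-convex service and $1<r<n$.

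***Water-Filling and Majorization:*** With exponential service, replication adds work by water-filling [5]. The majorization optimality of water-filling is classical, and is used for load balancing and online allocation in [12], [13]. We combine it with the area argument behind Brumelle's formula [14].

### C. Contributions

Table I summarizes the results. Theorem 1 shows that, for log-convex service, two replicas suffice for a latency bound that depends on $X$ only through its mean. Theorem 2 proves the conjecture up to an additive error that does not depend on $n$, the load, or the shape of the distribution. Theorem 3 removes the error outside a finite set of pairs $(n,r)$ for each distribution. We do not settle the conjecture on that finite set.

The proofs use two ideas. The first is a pair of inequalities for a single job that hold for arbitrary task start times. The second is a random relabeling of the competitor's servers, under which its workloads dominate those of the replicated system in conditional expectation.

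**Table I.** Results for Poisson arrivals, i.i.d. log-convex task times, $2\le r\le n$ and $\rho<1$. Here $T$ is the latency with uniform random replication, $T^\pi$ is the latency under any power-of-$r$ policy, and $\delta=1-2\mathbb E[X_{1:2}]/\mathbb E[X]$.

| Conclusion | Further condition |
|---|---|
| $\mathbb E[T]\le \mathbb E[X]/(r(1-\rho))$ | None |
| $\mathbb E[T]\le \mathbb E[T^\pi]+\mathbb E[X]/r$ | None |
| $\mathbb E[T]\le \mathbb E[T^\pi]$ | Any one of: $X$ exponential; $\rho\le1-1/r$; $r\ge20/\delta$; $\rho\ge\rho_0(\delta)$; $\delta\ge\delta_0$; $n\ge n_0(F)$ |

## II. Problem Formulation

### A. The Fork-Join Model and its Competitors

There are $n$ identical first-come first-serve servers, initially empty, and $2\le r\le n$.

**Definition 1 ($(n,r,1)$ partial-fork-join system [1]).** Job $k$ places one task on each server of a set $R_k$ of size $r$. When one task finishes, the job leaves and its other tasks are removed.

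The sets $R_k$ are i.i.d. and independent of the arrival and service times. Forking is *symmetric* if every server belongs to $R_k$ with probability $r/n$. It is *uniform* if $R_k$ is a uniformly random $r$-subset.

**Definition 2 (Power-of-$r$ policy).** Each job samples a uniformly random $r$-subset of servers and is sent to exactly one of them. The choice may be randomized and may use the whole past, including the service times of all earlier jobs. It may not use the job's own service time or any information about later jobs.

This class contains shortest queue [2] and least-work-left. The latter is equivalent to forking to $r$ servers and canceling the redundant tasks as soon as one starts.

### B. Arrival and Service Distributions

Jobs arrive at the epochs $a_1<a_2<\cdots$ of a Poisson process of rate $\lambda$. Task times are i.i.d. copies of $X>0$, with distribution $F$ and finite mean. Throughout, the tail $\bar F=1-F$ is log-convex on $[0,\infty)$, and
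$$\rho=\lambda\mathbb E[X]/n<1 .$$
Examples are the hyper-exponential and Lomax distributions, and Weibull distributions with shape at most one.

We write $X_{1:2}$ for the minimum of two copies of $X$. The number $\delta=1-2\mathbb E[X_{1:2}]/\mathbb E[X]$ is the fraction of computing cost saved by starting two tasks together. **In all lemmas and proofs we scale time so that $\mathbb E[X]=1$.**

### C. Latency Metric

The *workload* $W_i$ is the time that server $i$ needs to clear the jobs now present. In the fork-join system, a job forked to $R$ has latency
$$T=\min_{i\in R}(W_i+X_i),$$
and it replaces $W_i$ by $\max(W_i,T)$ for each $i\in R$. This recursion is monotone, so the workloads seen by job $k$ increase stochastically with $k$. The steady-state expected latency is therefore $\mathbb E[T]=\lim_k\mathbb E[T_k]$.

For a quantity $Z_k$ attached to job $k$, put
$$\langle Z\rangle=\frac1K\sum_{k=1}^K\mathbb E[Z_k].$$
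Inequalities between such averages hold for every $K$ unless stated otherwise. Under a power-of-$r$ policy $\pi$, job $k$ waits for a time $D_k$ and has latency $T_k^\pi=D_k+X_k$. We define $\mathbb E[T^\pi]=\liminf_{K\to\infty}\langle T^\pi\rangle$, which may be infinite.

## III. Preliminary Concepts

### A. Log-convexity of $\bar F$

The hazard rate $h$ of $X$ is positive and non-increasing, and
$$\bar F(y)\ge\bar F(x)e^{-h(x)(y-x)}\qquad(x>0,\ y\ge0).\tag{1}$$
Let $\bar F_e(x)=\int_x^\infty\bar F$. Integrating (1) over $y\ge0$ and over $y\ge x$ gives, respectively,
$$x\bar F(x)\le 1/e,\qquad \bar F_e(x)\ge\bar F(x)/h(x).\tag{2}$$
By Karamata's inequality [15], for nonnegative vectors $y$ and $z$,
$$\prod_i\bar F(y_i)\le\prod_i\bar F(z_i)\quad\text{if $z$ majorizes $y$.}\tag{3}$$

We will also use the function
$$\kappa(x)=F(x)-\mathbb E[\min(X,x)]=\bar F_e(x)-\bar F(x).$$
It has three properties.

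1. The ratio $\kappa/F$ is non-increasing, because $\kappa(x)=\int_0^x(1-1/h)\,dF$. Since $\kappa(\infty)=0$, it follows that $\kappa\ge0$.
2. The function $e^x\kappa(x)$ is non-decreasing, because (2) gives $\kappa'+\kappa\ge(h-2+1/h)\bar F\ge0$.
3. Direct integration and integration by parts give
$$\int_0^\infty\kappa\bar F\,dx=\int_0^\infty\kappa h\bar F\,dx=\frac12-\mathbb E[X_{1:2}]=\frac\delta2.\tag{4}$$

Thus $0\le\delta<1$. Also $\delta=0$ exactly when $\bar F_e=\bar F$, that is, when $X$ is exponential.

### B. Relative Task Start Times

Suppose that a job finds workloads $w_1\le\dots\le w_r$ at its servers. Following [1], its relative start times are $t_i=w_i-w_1$. Let $\bar w$ and $\bar t$ be the averages of the $w_i$ and the $t_i$, and let $g=t_2$.

The latency is $T=w_1+S$, where $S=\min_i(t_i+X_i)$. The computing cost, which is the total server time spent on the job, is
$$C=A(S),\qquad\text{where } A(x)=\sum_{i=1}^r(x-t_i)^+.$$
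Let $L$ be the inverse of $A$ on $[0,\infty)$. Then
$$\Pr(C>c)=\prod_{i=1}^r\bar F\big((L(c)-t_i)^+\big),\qquad L(c)\le\bar t+\frac cr.\tag{5}$$
The job adds the amount $C$ to its servers by *water-filling*: it raises the lowest workloads to the common level $w_1+L(C)$.

Define the following functions of the start times:
$$s=1-\mathbb E[C],\qquad u=\int_0^\infty L(c)\Pr(C>c)\,dc,\qquad \sigma=1+u-\mathbb E[S]-\tfrac12\mathbb E[C^2].$$
Here $s$ is the saving in cost. The quantity $u$ measures the job's contribution to the area under the workload curves. The quantity $\sigma$ will be the margin in the comparison with a job that is not replicated. A superscript $(2)$ refers to the same job with only its first two tasks.

**Lemma 1.** *For all start times, $C\le_{st}C^{(2)}\le_{st}X$ and $\frac\delta2e^{-g}\le s\le1$.*

The inequality $\mathbb E[C]\le\mathbb E[X]$ is in [1], and a stochastic comparison of this kind is in [8].

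*Proof.* The vector $((L(c)-t_i)^+)_i$ has sum $c$, and $L\le L^{(2)}$. It is therefore majorized by the corresponding two-task vector padded with zeros, which in turn is majorized by $(c,0,\dots,0)$. The stochastic orders follow from (3) and (5).

For $x\in[0,\infty]$ put
$$\tau_i=\Big(\min\big\{x,\ \min_{j\ne i}(t_j+X_j)\big\}-t_i\Big)^+ .$$
This variable is independent of $X_i$. Up to time $x$, task $i$ runs for $\min(X_i,\tau_i)$, and it completes the job exactly when $X_i\le\tau_i$. Ties have probability zero. Hence
$$\Pr(S\le x)=\sum_i\mathbb E[F(\tau_i)],\qquad \Pr(S\le x)-\mathbb E[\min(C,A(x))]=\sum_i\mathbb E[\kappa(\tau_i)].\tag{6}$$
Apply (6) to the first two tasks with $x=\infty$. By property 2 and (4),
$$s\ge s^{(2)}\ge\mathbb E[\kappa(g+X_2)]\ge e^{-g}\,\mathbb E[\kappa(X)]=\tfrac\delta2e^{-g}.\qquad\blacksquare$$

**Lemma 2.** *For all start times,*
$$u\le\bar t+\frac1r\qquad\text{and}\qquad u\le\int_0^gx\bar F(x)\,dx+\frac54 .$$

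*Proof.* First take two tasks. Then $u^{(2)}=I_1+gI_2+I_3$, where
$$I_1=\int_0^gx\bar F(x)\,dx,\quad I_2=2\int_0^\infty\bar F(g+y)\bar F(y)\,dy,\quad I_3=2\int_0^\infty y\bar F(g+y)\bar F(y)\,dy.$$
Let $m=\int_0^g\bar F$. Since $\bar F$ is decreasing, $I_1\le gm/2$ and $g\bar F(g)\le m$.

By the arithmetic-geometric mean inequality and log-convexity,
$$2\bar F(g+y)\bar F(y)\le\frac{\bar F(g+y)^2}{\bar F(g)}+\bar F(g)\bar F(y)^2\le\bar F(g+2y)+\bar F(g)\bar F(2y).$$
So $I_2\le(1-m+\bar F(g))/2$, and $gI_2\le g(1-m)/2+m/2$.

The function $z\mapsto\bar F(g+y+z)\bar F(y-z)$ is convex on $[-y,y]$, so its average is at least its value at $0$. A change of variables gives
$$1-m=\int_0^\infty\!\!\int_0^\infty\bar F(g+a)\bar F(b)\,da\,db=2\int_0^\infty\!\!\int_{-y}^y\bar F(g+y+z)\bar F(y-z)\,dz\,dy\ge2I_3.$$
Adding the three bounds yields $u^{(2)}\le(g+1)/2$.

For general $r$ we have
$$rL(c)\le2L^{(2)}(c)+\sum_{i\ge3}t_i.$$
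For $c\le g$ this holds because $L(c)=L^{(2)}(c)=c\le t_i$ for $i\ge 3$. For $c>g$ it follows from (5) and $2L^{(2)}(c)=c+g$. Integrating and using Lemma 1,
$$ru\le2u^{(2)}+\sum_{i\ge3}t_i\le1+r\bar t .$$

Finally, $u\le u^{(2)}$ by Lemma 1 and $L\le L^{(2)}$. By (2), $gI_2\le2g\bar F(g)\le2/e$. Since $I_3\le1/2$ and $2/e+1/2<5/4$, the second bound follows. $\blacksquare$

**Lemma 3.** *For all start times, $\sigma\ge\frac\delta2e^{-g}$. In particular, $\mathbb E[C^2]/2\le1+u$.*

*Proof.* Since $L(c)\le c$, Tonelli's theorem gives
$$\tfrac12\mathbb E[C^2]-u=\int_0^\infty(c-L(c))\Pr(C>c)\,dc=\int_g^\infty\!\!\int_x^{A(x)}\Pr(C>c)\,dc\,dx.\tag{7}$$
Let $S^\circ,C^\circ,A^\circ,L^\circ$ refer to tasks $2,\dots,r$ alone, with their start times unchanged. Thus $A^\circ(x)=A(x)-x$.

Fix $x>g$ and $c\in(x,A(x)]$. Put $y_i=(L(c)-t_i)^+$ for all $i$. Put $z_1=x$ and $z_i=(L^\circ(c-x)-t_i)^+$ for $i\ge2$. Both vectors have sum $c$. Since $y_1=L(c)\le x$, we have $A^\circ(L(c))\ge c-x$. Hence $z_i\le y_i$ for $i\ge2$, and $z$ majorizes $y$. By (3),
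$$\Pr(C>c)\le\bar F(x)\Pr(C^\circ>c-x).$$
The inner integral in (7) is therefore at most $\bar F(x)\,\mathbb E[\min(C^\circ,A^\circ(x))]$.

Apply (6) to tasks $2,\dots,r$. Each $\tau_i$ is now at most $x-g$, so property 1 gives
$$\sum_{i\ge2}\mathbb E[\kappa(\tau_i)]\ge\frac{\kappa(x-g)}{F(x-g)}\Pr(S^\circ\le x)\ge\kappa(x-g).$$
Also $\bar F(x)\Pr(S^\circ\le x)=\bar F(x)-\Pr(S>x)$, and this vanishes for $x\le g$. Substituting in (7),
$$\tfrac12\mathbb E[C^2]-u\le1-\mathbb E[S]-\int_0^\infty\bar F(g+y)\kappa(y)\,dy.$$
By (1), the last integral is at least $\int_0^\infty\kappa\bar Fe^{-gh}$. By (4) and Jensen's inequality, this is at least $\frac\delta2e^{-g}$. $\blacksquare$

## IV. Latency of the $(n,r,1)$ Partial-Fork-Join System

We now sum Lemma 2 over jobs. This bounds the latency and gives two estimates needed in Section V.

**Theorem 1.** *For Poisson arrivals, log-convex $\bar F$, $2\le r\le n$, $\rho<1$ and symmetric forking,*
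$$\mathbb E[T]\le\frac{\mathbb E[X]}{r(1-\rho)}.\tag{8}$$
*Moreover, when $\mathbb E[X]=1$,*
$$\langle sw_1\rangle\le\frac1r,\qquad\langle g\rangle\le\frac{5/4}{1-1/r-1/e}\le10.\tag{9}$$

*Proof.* Admit only the first $K$ jobs, and let $\mathcal A=\int_0^\infty\sum_iW_i(t)\,dt$. Raising a workload from $w$ to $w'$ adds $(w'^2-w^2)/2$ to this area. So a job adds $\int_0^C(w_1+L(c))\,dc$, and
$$\mathbb E[\mathcal A]=K\langle(1-s)w_1+u\rangle.\tag{10}$$
This is finite by Lemma 2, because every workload is at most a finite sum of task times.

For Poisson arrivals,
$$\mathbb E\sum_{k\le K}\sum_iW_i(a_k-)=\lambda\,\mathbb E\int_0^{a_K}\sum_iW_i(t)\,dt\le\lambda\mathbb E[\mathcal A].$$
By symmetry, the left side is $nK\langle\bar w\rangle$. Hence $\langle\bar w\rangle\le\rho\langle(1-s)w_1+u\rangle$. Using $\bar w=w_1+\bar t$ and Lemma 2, we obtain
$$\frac{1-\rho}\rho\langle\bar w\rangle+\langle sw_1\rangle\le\langle u-\bar t\rangle\le\frac1r.\tag{11}$$
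Both terms on the left are nonnegative. This proves the first part of (9), and shows that $\langle\bar w\rangle\le\rho/(r(1-\rho))$. By (5), $T\le\bar w+C/r$, and (8) follows.

Inequality (11) also gives $\langle\bar t\rangle\le\langle u\rangle$. We have $\bar t\ge(1-1/r)g$, while $u\le g/e+5/4$ by Lemma 2 and (2). This proves the second part of (9). $\blacksquare$

The bound (8) is attained when $X$ is exponential and the servers are split into fixed groups of size $r$. Each group is then an $M/M/1$ queue with service rate $r$ and load $\rho$. The bound fails for $r=1$, where infinite variance makes the latency infinite. It also fails without log-convexity: for constant $X$ and $r=n$, the system is unstable once $\rho\ge1/n$.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\rho\le1-1/r$ then $\mathbb E[T]\le\mathbb E[X]$. At these loads, no policy that runs a single task of each job to completion has lower expected latency, whatever its information or service order.*

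## V. Comparison with Power-of-$r$ Scheduling

From now on forking is uniform, and $\pi$ is any policy satisfying Definition 2.

### A. Latency Analysis by Random Relabeling

**Lemma 4.** *The fork-join system and the system under $\pi$ can be coupled so that*
$$\langle T^\pi\rangle-\langle T\rangle\ge\langle\sigma\rangle+\langle sD\rangle-\langle sw_1\rangle.\tag{12}$$
*Here $\sigma$, $s$ and $w_1$ belong to the fork-join system, and $D$ is the waiting time under $\pi$.*

*Proof.* Both systems use the same arrival times. Let the sets $R_k$ be uniform and the variables $U_k$ be uniform on $(0,1)$, all independent. Let $\mathcal F_k$ be generated by all the arrival times and by $(R_j,U_j)_{j\le k}$.

In the fork-join system, job $k$ uses $R_k$. Its cost $C_k$ is the $U_k$-quantile of the distribution (5), and this determines its latency and the new workloads. Under $\pi$, job $k$ has service time $X_k=F^{-1}(U_k)$. By Lemma 1, $C_k\le X_k$.

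The servers of $\pi$ carry labels $1,\dots,n$, which we will permute after each arrival. Job $k$ samples the servers whose current labels form $R_k$. The labeling is fixed before $R_k$ is drawn, so this sample is uniform and independent of the past. The variable $U_k$ is drawn after $\pi$ makes its choice. Both systems thus have the correct law.

Define a *trimmed* system, which routes every job as $\pi$ does but gives job $k$ the size $C_k$. Its waiting times satisfy $\tilde D_k\le D_k$. Let $Y_i(t)$ be its workload at the server labeled $i$. We choose the permutations so that, coordinatewise,
$$\mathbb E[Y(t)\mid\mathcal F_k]\ge W(t)\qquad\text{for }a_k\le t<a_{k+1}.\tag{13}$$

Both sides are zero before the first arrival. Between arrivals, (13) is preserved by Jensen's inequality, because $y\mapsto(y-t)^+$ is increasing and convex.

Consider arrival $k$, and mark values just before and after it by $-$ and $+$. The pair $(R_k,U_k)$ is independent of $Y^-$ and $\mathcal F_{k-1}$ jointly, so $\mathbb E[Y^-\mid\mathcal F_k]\ge W^-$. Let $p_i$ be the conditional probability, given $\mathcal F_k$, that $\pi$ chooses label $i$. The vector $p$ is supported on $R_k$. Before relabeling,
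$$\mathbb E[Y^+\mid\mathcal F_k]\ge W^-+C_kp.$$

For each level $x$, water-filling reduces $\sum_{i\in R_k}(x-W_i^-)^+$ by the smaller of this sum and $C_k$. No other allocation of $C_k$ within $R_k$ reduces it by more. Hence $W^-+C_kp$ majorizes $W^+$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff [15],
$$W^+=P\,(W^-+C_kp)$$
for some convex combination $P$ of permutation matrices. Among the valid weight vectors take the one of least Euclidean norm, which is $\mathcal F_k$-measurable.

Using fresh randomness, draw a permutation with these weights and apply it to the labels. This multiplies the conditional mean of $Y^+$ by $P$. Since $P$ has nonnegative entries, (13) is restored.

Now stop the arrivals after job $K$. Then (13) continues to hold while the systems drain, so the expected workload area of the trimmed system is at least (10). Job $k$ adds $C_k\tilde D_k+C_k^2/2$ to that area. Since $U_k$ is independent of $D_k$ and the start times, $\mathbb E[C_kD_k]=\mathbb E[(1-s_k)D_k]$. Therefore
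$$\langle(1-s)D\rangle+\tfrac12\langle C^2\rangle\ge\langle(1-s)w_1+u\rangle.$$
All terms are finite by Lemmas 2 and 3. Substitute $\frac12\langle C^2\rangle=1+\langle u-S-\sigma\rangle$, and use $\langle T^\pi\rangle=\langle D\rangle+1$ and $T=w_1+S$. This gives (12). $\blacksquare$

**Theorem 2.** *For Poisson arrivals, log-convex $\bar F$, $2\le r\le n$, $\rho<1$, uniform forking and every power-of-$r$ policy $\pi$,*
$$\mathbb E[T]\le\mathbb E[T^\pi]+\frac{\mathbb E[X]}r\le\Big(1+\frac1r\Big)\mathbb E[T^\pi].$$

*Proof.* In (12), $\sigma$ and $sD$ are nonnegative, and $\langle sw_1\rangle\le1/r$ by (9). The second inequality holds because $\mathbb E[T^\pi]\ge\mathbb E[X]$. $\blacksquare$

The proof of Lemma 4 does not use the Poisson assumption, and $s=0$ for exponential $X$. This gives the following result.

**Corollary 2.** *For exponential $X$, any fixed arrival times and every $K$, uniform forking gives the first $K$ jobs an expected total latency no larger than any power-of-$r$ policy does.*

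### B. Waiting Time without Replication

To remove the error term in Theorem 2, we need lower bounds on $D$. For a function $d:[0,\infty)\to[0,1]$, put
$$\Phi[d](x)=\bar F_e(x)+\int_0^xd(x-y)\bar F(y)\,dy.$$
The next lemma is a version, for finite $n$ and any policy, of the least-work-left equation in [4, Theorem 4.1].

**Lemma 5.** *Suppose that $\mathbb E[T^\pi]<\infty$. There is a sequence of horizons $K$ along which $\langle T^\pi\rangle\to\mathbb E[T^\pi]$ and $\langle\mathbf 1\{D>x\}\rangle$ converges to a limit $d(x)$ for every $x\ge0$. The function $G=\rho\,\Phi[d]$ satisfies*
$$1-d\le r(1-G),\qquad d\ge\Big[\Big(G-\frac{r-1}n\Big)^+\Big]^r.\tag{14}$$

*Proof.* Let $B_k(x)$ be the number of servers with workload above $x$ just before arrival $k$. By Helly's theorem, we may choose the horizons so that $\langle T^\pi\rangle\to\mathbb E[T^\pi]$ and both $\langle\mathbf 1\{D>x\}\rangle$ and $\langle B(x)\rangle/n$ converge for every $x$. Call the last limit $G(x)$.

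We have $D_k>x$ whenever all sampled workloads exceed $x$. The union bound gives the first part of (14). Given $B_k(x)=b$, that event has probability
$$\binom br\Big/\binom nr\ge\big[(b-r+1)^+/n\big]^r.$$
Jensen's inequality gives the second part.

It remains to identify $G$. Job $k$ adds $(D_k+X_k-x)^+-(D_k-x)^+$ to the time that its server spends above level $x$. The mean of this quantity is $\Phi[\Pr(D_k>\cdot)](x)$. The Poisson identity used for Theorem 1 then gives $G=\rho\,\Phi[d]$, provided that the expected work left at time $a_K$ is $o(K)$.

The jobs in service contribute at most $n\,\mathbb E[\max_{k\le K}X_k]=o(K)$ to that work. Since $X_k$ is independent of $(D_k,a_K-a_k)$, the waiting jobs contribute
$$\sum_{k\le K}\Pr(D_k>a_K-a_k)\le\frac{K\langle D\rangle}y+1+\lambda y$$
for any $y>0$. Taking $y=\sqrt K$ completes the proof. $\blacksquare$

### C. Systems with Many Servers

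In the *water-filling system*, each job water-fills an independent amount of work, distributed as $X$, over $r$ uniformly chosen servers. We use the following case of [5, Theorem 1 and Corollary 2].

> Fix $r$ and a size distribution with finite mean. Let $n\to\infty$ with loads $\rho_n\to\rho\in(0,1)$. The stationary workloads of $r$ given servers in the water-filling system converge in distribution to i.i.d. finite random variables with a continuous tail function $G_*$.

**Lemma 6.** *Fix $F$ and $r$. Let $n\to\infty$ with $\rho_n\to\rho\in(0,1)$, and let $\pi_n$ be any power-of-$r$ policies. Then*
$$\liminf_n\big(\mathbb E[T^{\pi_n}]-\mathbb E[T]\big)\ge\gamma,\qquad\text{where }\gamma=\int_0^\infty\bar F(10+y)F(y)\,dy>0.$$

*Proof.* By Theorem 1, $\mathbb E[T]$ stays bounded. It suffices to consider subsequences on which $\mathbb E[T^{\pi_n}]$ is also bounded.

*Step 1: a lower bound for $\pi_n$.* Let $H_n$ be the tail function of the least of $r$ stationary workloads in the water-filling system. Then $H_n\to G_*^r$.

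In that system, the total work above level $x$ decreases at a rate equal to the number of workloads above $x$. A job whose least sampled workload is $w$ increases it by at most $(X-(x-w)^+)^+$. In steady state the mean rates of increase and decrease agree. So a given workload exceeds $x$ with probability at most $\rho_n\Phi[H_n](x)$. In the limit,
$$G_*\le\rho\,\Phi[G_*^r].$$

Let $G_n$ and $d_n$ be the functions given by Lemma 5 for $\pi_n$. By (14), $d_n\ge G_n^r-r^2/n$. Thus $\Delta_n=(G_*-G_n)^+$ satisfies
$$\Delta_n(x)\le|\rho-\rho_n|+\frac{r^2}n+r\int_0^x\Delta_n(y)\,dy.$$
Gronwall's inequality gives $\Delta_n(x)\to0$, so $\liminf_n d_n\ge G_*^r$. Fatou's lemma, applied first in $K$ and then in $n$, yields
$$\liminf_n\mathbb E[T^{\pi_n}]\ge1+\int_0^\infty G_*(x)^r\,dx.\tag{15}$$
In particular, this integral is finite.

*Step 2: uniform integrability of $w_1$.* Repeat the area argument of Theorem 1 with $(W_i-y)^+$ in place of $W_i$. A job now adds $\int_0^C(w_1+L(c)-y)^+\,dc$. The conditional mean of this quantity is at most $(w_1-y)^++u_y$, where
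$$u_y=\int_0^\infty L(c)\,\mathbf 1\{w_1+L(c)>y\}\Pr(C>c)\,dc.$$
Since $(w_1-y)^+$ is at most the average of the $(w_i-y)^+$, we get
$$(1-\rho_n)\langle(w_1-y)^+\rangle\le\langle u_y\rangle.$$

Fix $b>0$ and $y>2b$. If $w_1\le b$ and $g\le b$, then comparison with two tasks and (2) give
$$u_y\le\int_{y-b}^\infty2x\bar F(x)\bar F(x-g)\,dx\le\bar F_e(y-2b).$$
By Theorem 1 and Markov's inequality, the complementary event has average probability $O(1/b)$, uniformly in $n$ and $K$.

Because $x\bar F(x)\to0$, Lemma 2 gives $u_y\le u\le\eta g+M_\eta$ for every $\eta>0$ and some constant $M_\eta$. Hence
$$\langle u_y\rangle\le\bar F_e(y-2b)+10\eta+M_\eta\,O(1/b).$$
Choose $\eta$ small, then $b$ large, then $y$ large. This shows that $\langle(w_1-y)^+\rangle\to0$ as $y\to\infty$, uniformly in $n$ and $K$.

*Step 3: an upper bound for replication.* Water-filling is monotone in the workloads and in the amount poured, and $C\le_{st}X$. The fork-join workloads are therefore stochastically below the stationary water-filling workloads. So $\langle\mathbf 1\{w_1>x\}\rangle\le H_n(x)$.

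Also, for given start times,
$$\mathbb E[S]\le\mathbb E[\min(X_1,g+X_2)]=1-\int_0^\infty\bar F(g+y)F(y)\,dy.$$
The integral is convex and decreasing in $g$, so (9) gives $\langle S\rangle\le1-\gamma$. Combining these bounds with Step 2,
$$\limsup_n\mathbb E[T]\le\int_0^\infty G_*(x)^r\,dx+1-\gamma.$$
Together with (15), this proves the lemma. $\blacksquare$

### D. When the Conjectured Inequality Holds

**Theorem 3.** *Assume Poisson arrivals, log-convex $\bar F$, $2\le r\le n$, $\rho<1$ and uniform forking. Then*
$$\mathbb E[T]\le\mathbb E[T^\pi]\quad\text{for every power-of-$r$ policy }\pi\tag{16}$$
*if at least one of the following conditions holds.*

- *(a) $X$ is exponential.*
- *(b) $\rho\le1-1/r$.*
- *(c) $\delta>0$ and $r\ge20/\delta$.*
- *(d) $\rho\ge\rho_0$, where $\rho_0<1$ depends only on $\delta$.*
- *(e) $\delta\ge\delta_0$, where $\delta_0<1$ is an absolute constant.*
- *(f) $n\ge n_0$, where $n_0$ depends only on $F$.*

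*Proof.* Cases (a) and (b) follow from Corollaries 2 and 1. For the other cases we may assume that $\delta>0$ and $\mathbb E[T^\pi]<\infty$.

(c) Here $r\ge20$, so (9) gives $\langle g\rangle<2.2<\log10$. By Lemma 3 and Jensen's inequality, $\langle\sigma\rangle\ge\delta/20\ge1/r$. Now apply (12) and (9).

For (d) and (e), note that $sD\ge x\,(s+\mathbf 1\{D>x\}-1)$ for every $x>0$. So if $\langle s\rangle\ge s_0$ for all $K$, then (9), (12) and Lemma 5 give
$$\mathbb E[T^\pi]-\mathbb E[T]\ge x\,\big(s_0+d(x)-1\big)-\tfrac12.\tag{17}$$

(d) By (c) we may assume that $r<20/\delta$. By Lemma 1 and (9) we may take $s_0=\frac\delta2e^{-10}$. Lemma 5 gives
$$1-G(x)=1-\rho+\rho\int_0^x(1-d(x-y))\bar F(y)\,dy\le1-\rho+r\int_0^x(1-G(y))\,dy.$$
By Gronwall's inequality and (14), $1-d(x)\le r(1-\rho)e^{rx}$. Take $x=1/s_0$. Once $\rho$ exceeds a threshold depending only on $\delta$, we have $1-d(x)\le s_0/2$. The right side of (17) is then nonnegative.

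(e) We take $\delta_0\ge2/3$. By (b) and (c), we may assume that $\rho>1-1/r$ and $r<30$. Put $\varepsilon=\int_0^\infty\bar F^2=(1-\delta)/2$. By Cauchy–Schwarz, $\int_0^x\bar F\le\sqrt{\varepsilon x}$. Hence
$$1-s\le\mathbb E[C^{(2)}]\le\sqrt{\varepsilon g}+2\varepsilon.$$

If $n=r$, all workloads are equal, so $g=0$ and $s\ge\delta$. Then (9) gives $\mathbb E[T]\le1/(2\delta)+\varepsilon<1\le\mathbb E[T^\pi]$.

If $n>r$, we may take $s_0=1-\sqrt{10\varepsilon}-2\varepsilon$. Put $\beta=(r-1)/(r(r+1))$. Since $G\ge\rho\bar F_e$,
$$G(x)-\frac{r-1}n\ge\beta-\sqrt{\varepsilon x}.$$
Take $x=\beta^{-r}$. By (14), the right side of (17) is at least
$$x\Big(\big[(\beta-\sqrt{\varepsilon x})^+\big]^r-\sqrt{10\varepsilon}-2\varepsilon\Big)-\tfrac12.$$
This expression depends only on $r$ and $\varepsilon$, and tends to $1/2$ as $\varepsilon\to0$. Only finitely many $r$ are involved, so one $\delta_0<1$ works for all of them.

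(f) Suppose that (16) fails for a fixed $F$ and arbitrarily large $n$. By (b), (c) and (d), these counterexamples have $r<20/\delta$ and $1/2<\rho<\rho_0$. Pass to a subsequence on which $r$ is constant and the loads converge. This contradicts Lemma 6. $\blacksquare$

**Corollary 3.** *Assume Poisson arrivals and uniform forking. For each log-convex $\bar F$ with finite mean, and for all but finitely many pairs $(n,r)$ with $2\le r\le n$, the following holds at every load $\rho<1$. The expected latency of the $(n,r,1)$ partial-fork-join system is at most that of joining the shortest of $r$ queues, and at most that of forking to $r$ servers with early cancellation.*

## VI. Concluding Remarks

For Poisson arrivals and i.i.d. log-convex task times, replication on $r\ge2$ random servers has a latency bound that depends on the service time only through its mean. Although it uses no information about the queues, it is within a factor $1+1/r$ of every power-of-$r$ policy. Under any of the conditions of Theorem 3, it is at least as good as all of them.

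Theorem 3 leaves open the distributions with $0<\delta<\delta_0$, each for finitely many pairs $(n,r)$ and for loads between $1-1/r$ and $\rho_0$. The constant $n_0$ is not explicit. By Lemma 4, the remaining cases would follow from the inequality $\langle s(w_1-D)\rangle\le\langle\sigma\rangle$ for a suitable coupling, which we have not proved.
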